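\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\D}{{}^C_0D_t^{\alpha}}
\newcommand{\I}{{}_0I_t^{\alpha}}
\newcommand{\Ic}{{}_0I_t^{1-\alpha}}
\newcommand{\dd}{\,\mathrm d}

\begin{document}

\begin{center}
{\LARGE\bf A weakly singular Volterra equation and the\\[0.4ex]
fractional Lyapunov theorem: short proofs\\[0.7ex] by comparison and scaling}\\[3ex]
Claude. Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract:}
Let $0<\alpha<1$, $A>0$, and let $h$ be a class-$\mathcal K$ function. We give a short, self-contained proof of the results of Shi and Zhou on the equation
$$
V(t)=A-\frac1{\Gamma(\alpha)}\int_0^t(t-s)^{\alpha-1}h(|V(s)|)\dd s .
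$$
There is exactly one continuous solution. It is global, positive, non-increasing and $\alpha$-H\"older continuous, and $h(V(t))\sim At^{-\alpha}/\Gamma(1-\alpha)$ as $t\to\infty$. If $h$ is locally H\"older continuous on $(0,\infty)$ with exponent greater than $1-\alpha$, then $V(t^{1/\alpha})$ is $C^1$ on $[0,\infty)$. The proof rests on one elementary comparison lemma. Monotonicity comes from comparing $V(\lambda t)$ with $V(t)$. Comparison with a function that is affine in $t^\alpha$ shows that every continuous $v\ge0$ with $\D v\le-h(v)$ satisfies
$$
v(t)+\frac{t^\alpha}{\Gamma(1+\alpha)}\,h(v(t))\le v(0).
$$
This gives the class-$\mathcal K$ asymptotic stability theorem of Li, Chen and Podlubny, with an explicit rate.

\section{Introduction}

Lyapunov's direct method is harder to justify for Caputo systems than for ordinary differential equations, because a function with a negative Caputo derivative may increase on some intervals. The standard criterion is Theorem 11 of Li, Chen and Podlubny \cite{LCP}. It concerns a Lyapunov function whose value $v(t)$ along each solution $x(t)$ obeys
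$$
\mbox{(A)}\qquad
\alpha_1(\|x(t)\|)\le v(t)\le\alpha_2(\|x(t)\|),\qquad
\D v(t)\le-\alpha_3(\|x(t)\|),
$$
with $0<\alpha<1$ and class-$\mathcal K$ functions $\alpha_1,\alpha_2,\alpha_3$. Its conclusion is that the origin is asymptotically stable. Eliminating $x$ from (A) leads to the scalar inequality
\begin{equation}\label{eq:ineq}
\D v(t)\le-h(v(t)),
\end{equation}
with $h$ of class $\mathcal K$. The case of equality is the Volterra equation
\begin{equation}\label{eq:main}
V(t)=A-\frac1{\Gamma(\alpha)}\int_0^t(t-s)^{\alpha-1}h(|V(s)|)\dd s,\qquad A>0.
\end{equation}

Shi and Zhou \cite{SZ} point out that the original argument for Theorem 11 is incomplete for general $\alpha_i$. They establish existence, uniqueness, positivity, monotonicity, regularity and sharp decay for \eqref{eq:main}, and deduce the stability theorem. Most of their work goes into monotonicity. They regularize the equation, prove that the derivatives of its Picard iterates converge, find the sign of the limit by the Leray--Schauder theorem, and remove the regularization. A second approximation then reaches general $h$. Uniqueness uses the positive definiteness of the Abel kernel, and the sharp decay uses a Tauberian theorem for the Laplace transform. In \cite[Remark 3.4]{SZ} they also give a much shorter proof of the stability theorem alone. It replaces $h$ by affine minorants and relies on the linear variation-of-constants formula, the positivity of $E_{\alpha,\alpha}$ and the decay of $E_\alpha$ on the negative axis.

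Several earlier works bear on the argument given here. Equations of type \eqref{eq:main} with a continuous monotone nonlinearity go back to Mann and Wolf \cite{MW} for $\alpha=1/2$; see also \cite{RM,Pad}. Feng, Li, Liu and Xu \cite{FLLX} proved monotonicity for scalar autonomous Caputo equations by resolvent kernels, when the nonlinearity has a locally Lipschitz derivative. Proofs of the Lyapunov theorem are also the subject of \cite{Wei,Wu}; we have not examined those two papers and make no comparison with them. The comparison principle for a non-decreasing nonlinearity is known: see Vergara and Zacher \cite[Lemma 2.6 and Remark 2.1]{VZ}, who apply it to explicit barriers when $h$ is a power. Our proof of it uses the idea behind the extremum principle of Luchko \cite{Lu} and Al-Refai \cite{AR}, after averaging in time. Comparing a solution with its time dilations is the device of B\'enilan and Crandall \cite{BC}. It was applied to Caputo porous medium equations in \cite{BGI}, and \cite{Ig} contains a related estimate for a non-homogeneous equation.

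The contribution of this paper is a shorter proof of the main theorems of \cite{SZ}, under the same hypotheses. Lemma \ref{lem:comp} compares a subsolution $u$ with a supersolution $w$, and is proved by one integration by parts. Four choices of the pair then give the qualitative theory:
\begin{center}
\begin{tabular}{lll}
$u$ & $w$ & conclusion\\ \hline
$v$ & a function affine in $t^\alpha$ & decay and the Lyapunov theorem\\
$0$ & $V$ & positivity\\
a solution & another solution & uniqueness\\
$V(\lambda t)$, $\lambda>1$ & $V(t)$ & monotonicity
\end{tabular}
\end{center}
Once $V$ is known to be monotone, its regularity and sharp decay follow from the substitution $s=tr$. We never smooth $h$, and we use no resolvent, Mittag-Leffler function or Laplace transform. Beyond calculus, we need only the Arzel\`a--Ascoli and Schauder theorems, and only for the existence of solutions.

Section \ref{sec:pre} fixes notation and proves the comparison lemma. Section \ref{sec:lyap} treats \eqref{eq:ineq} and the stability theorem, and recovers Theorems 3.2--3.4 of \cite{SZ}. Section \ref{sec:volt} treats \eqref{eq:main}, and recovers Theorems 3.1 and 4.1--4.5 of \cite{SZ}. The supplementary results of \cite{SZ} on local regularity for systems, convex Lyapunov functions and finite-time extinction are not discussed.

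\section{Preliminaries}\label{sec:pre}

Throughout, $0<\alpha<1$. A function $h:[0,\infty)\to[0,\infty)$ is of \emph{class $\mathcal K$} if it is continuous, strictly increasing, and vanishes at $0$. We use the operators
$$
({}_0I_t^\gamma f)(t)=\frac1{\Gamma(\gamma)}\int_0^t(t-s)^{\gamma-1}f(s)\dd s\quad(\gamma>0),
\qquad
\D v=\frac{\mathrm d}{\mathrm dt}\,\Ic\big(v-v(0)\big).
$$
For continuous $f$, Fubini's theorem and the Beta integral give $\Ic\,\I f=\int_0^tf(s)\dd s$. Hence
\begin{equation}\label{eq:inv}
v=c+\I f\quad\Longrightarrow\quad \D v=f ,
\end{equation}
and in particular $\D t^\alpha=\Gamma(1+\alpha)$. For bounded measurable $f$, splitting the integral at $s$ gives
\begin{equation}\label{eq:hol}
|\I f(t)-\I f(s)|\le\frac{2\|f\|_\infty}{\Gamma(1+\alpha)}(t-s)^\alpha,\qquad 0\le s\le t .
\end{equation}

We read differential inequalities in an integrated sense.

\begin{definition}\label{def:weak}
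Let $v,f\in C[0,T]$ and $F=\Ic(v-v(0))$. We write $\D v\le f$ if
$$
F(t)-F(s)\le\int_s^tf(r)\dd r\qquad\text{for all }0\le s\le t\le T .
$$
The inequality $\D v\ge f$ is defined symmetrically.
\end{definition}

This covers the usual meanings. It holds, by the mean value theorem, if $F'$ exists and $F'\le f$ at every point of $(0,T)$. It also holds if $F$ is absolutely continuous and $F'\le f$ almost everywhere.

\begin{lemma}\label{lem:comp}
Let $H:\mathbb R\to\mathbb R$ be continuous and non-decreasing, and let $u,w\in C[0,T]$ satisfy
$$
\D u\le-H(u),\qquad \D w\ge-H(w).
$$
If $M:=\max_{[0,T]}(u-w)\ge0$, then $M=u(0)-w(0)$. In particular, $u(0)\le w(0)$ implies $u\le w$ on $[0,T]$, and $u(0)<w(0)$ implies $u<w$ on $[0,T]$.
\end{lemma}

\noindent{\bf Proof.}
Put $z=u-w-u(0)+w(0)$, extended by zero to $t<0$, and put $f=H(w)-H(u)$. Then $\D z\le f$. Suppose, to the contrary, that $\max z>0$.

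The averages $z_\varepsilon(t)=\varepsilon^{-1}\int_{t-\varepsilon}^tz(s)\dd s$ are $C^1$, vanish at $0$, and converge uniformly to $z$. Let $t_\varepsilon$ maximize $z_\varepsilon$ on $[0,T]$. Along a sequence $\varepsilon\to0$, the points $t_\varepsilon$ converge to a maximum point $t_*$ of $z$. Thus $t_*>0$ and $u(t_*)-w(t_*)=M\ge0$, so $f(t_*)\le0$.

The function $y(s)=z_\varepsilon(t_\varepsilon)-z_\varepsilon(t_\varepsilon-s)$ is $C^1$ and non-negative on $[0,t_\varepsilon]$, with
$$
y(0)=0,\qquad y'(s)=\frac{z(t_\varepsilon-s)-z(t_\varepsilon-\varepsilon-s)}{\varepsilon}.
$$
For $\varepsilon<t_\varepsilon$, Definition \ref{def:weak} on $[t_\varepsilon-\varepsilon,t_\varepsilon]$ and an integration by parts give
$$
\frac{\Gamma(1-\alpha)}{\varepsilon}\int_{t_\varepsilon-\varepsilon}^{t_\varepsilon}f(s)\dd s
\ \ge\int_0^{t_\varepsilon}\frac{y'(s)}{s^\alpha}\dd s
=\frac{y(t_\varepsilon)}{t_\varepsilon^{\alpha}}+\alpha\int_0^{t_\varepsilon}\frac{y(s)}{s^{1+\alpha}}\dd s
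\ \ge\frac{z_\varepsilon(t_\varepsilon)}{t_\varepsilon^{\alpha}} .
$$
In the limit, $\Gamma(1-\alpha)f(t_*)\ge t_*^{-\alpha}z(t_*)>0$, a contradiction.
\hfill$\Box$

\section{The scalar inequality and a short proof of Theorem 11 of \cite{LCP}}\label{sec:lyap}

\begin{theorem}\label{thm:ineq}
Let $h$ be of class $\mathcal K$ and $0<T_*\le\infty$. If $v\in C[0,T_*)$ is non-negative and $\D v\le-h(v)$, then
\begin{equation}\label{eq:key}
v(t)+\frac{t^\alpha}{\Gamma(1+\alpha)}\,h(v(t))\le v(0),\qquad 0\le t<T_* .
\end{equation}
In particular, if $T_*=\infty$, then $v(t)\to0$ as $t\to\infty$.
\end{theorem}

\noindent{\bf Proof.}
Fix $T\in(0,T_*)$ and set
$$
w(t)=v(T)+\frac{T^\alpha-t^\alpha}{\Gamma(1+\alpha)}\,h(v(T)),\qquad 0\le t\le T .
$$
Since $w\ge v(T)$, we have $\D w=-h(v(T))\ge-h(w)$. If $v(0)<w(0)$, then Lemma \ref{lem:comp} with $H(x)=h(\max\{x,0\})$ gives $v(T)<w(T)=v(T)$, which is absurd. Hence $w(0)\le v(0)$, and this is \eqref{eq:key} at $t=T$. If $T_*=\infty$, then \eqref{eq:key} forces $h(v(t))\to0$, and so $v(t)\to0$.
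\hfill$\Box$

\begin{remark}
For a \emph{non-increasing solution} of \eqref{eq:main}, the bound \eqref{eq:key} follows at once from $h(V(s))\ge h(V(t))$ under the integral. That observation is used in \cite[Section 4]{SZ}. For $h(x)=x$ it gives the upper bound of Simon \cite{Si} for $E_\alpha(-t^\alpha)$; see also \cite[Lemma 6.1]{VZ}. Theorem \ref{thm:ineq} requires neither the monotonicity of $v$ nor any knowledge of \eqref{eq:main}.
\end{remark}

Let $\Omega\subset\mathbb R^n$ be a domain containing $0$, and let $f:[0,\infty)\times\Omega\to\mathbb R^n$ be continuous with $f(t,0)=0$. Consider
\begin{equation}\label{eq:sys}
\D x(t)=f(t,x(t)),\qquad x(0)=x_0 .
\end{equation}
As usual, a solution is a continuous function with $x=x_0+\I f(\cdot,x(\cdot))$.

\begin{theorem}[Theorem 11 of \cite{LCP}]\label{thm:lyap}
Let $\alpha_1,\alpha_2,\alpha_3$ be of class $\mathcal K$. Suppose there is a function $L(t,x)$ such that, along every solution of \eqref{eq:sys}, $v(t)=L(t,x(t))$ is continuous and satisfies {\rm(A)}. Then the origin is asymptotically stable.
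\end{theorem}

\noindent{\bf Proof.}
{\bf Step 1.} We estimate the solutions. If $\alpha_2$ is bounded, replace it by $\alpha_2(s)+s$, which preserves (A). Then $h=\alpha_3\circ\alpha_2^{-1}$ is of class $\mathcal K$, and (A) gives $v\ge0$ and $\D v\le-h(v)$. By \eqref{eq:key} and (A),
\begin{equation}\label{eq:rate}
\alpha_1(\|x(t)\|)+\frac{t^\alpha}{\Gamma(1+\alpha)}\,h\big(\alpha_1(\|x(t)\|)\big)\le\alpha_2(\|x_0\|)
\end{equation}
as long as the solution exists.

\noindent{\bf Step 2.} We deduce stability and attractivity. Take $\varepsilon>0$ with $\{\|x\|\le\varepsilon\}\subset\Omega$, and $\delta>0$ with $\alpha_2(\delta)<\alpha_1(\varepsilon)$. If $\|x_0\|<\delta$, then \eqref{eq:rate} gives $\|x(t)\|<\varepsilon$.

A maximal solution with this bound is global, by the usual continuation argument. Indeed, at a finite endpoint $T_*$ it would have a limit in $\Omega$ by \eqref{eq:hol}. Schauder's theorem, with the integral over $[0,T_*]$ treated as a given continuous term, would then extend it.

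Finally, \eqref{eq:rate} gives $h(\alpha_1(\|x(t)\|))=O(t^{-\alpha})$, so $x(t)\to0$.
\hfill$\Box$

\section{Existence, uniqueness, regularity and decay for the Volterra equation}\label{sec:volt}

In this section $A>0$ and $h$ is of class $\mathcal K$. Only Theorem \ref{thm:C1} and the second half of Theorem \ref{thm:decay} assume more.

\begin{theorem}\label{thm:exist}
Equation \eqref{eq:main} has a solution $V\in C[0,\infty)$, and every continuous solution on an interval $[0,T]$ is a restriction of $V$. Moreover,
{\rm(i)} $0<V\le A$;
{\rm(ii)} $V$ is non-increasing;
{\rm(iii)} $V(t)\to0$ as $t\to\infty$.
\end{theorem}

\noindent{\bf Proof.}
Let $H=h$ on $[0,A]$, $H=0$ on $(-\infty,0)$, and $H=h(A)$ on $(A,\infty)$. Lemma \ref{lem:comp} will be applied with this $H$.

\noindent{\bf Step 1.} Existence and positivity. The map $v\mapsto A-\I H(v)$ is continuous on $C[0,T]$. Its range is bounded and equicontinuous by \eqref{eq:hol}, hence relatively compact. Schauder's theorem provides a fixed point $V$. We have $V\le A$ because $H\ge0$, and $\D V=-H(V)$ by \eqref{eq:inv}. Lemma \ref{lem:comp} with $u=0$ and $w=V$ gives $V>0$. Thus $H(V)=h(|V|)$, and $V$ solves \eqref{eq:main} on $[0,T]$.

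\noindent{\bf Step 2.} Uniqueness. Let $U\in C[0,T]$ solve \eqref{eq:main}. Let $t_0$ be its first zero, or $t_0=T$ if it has none. On $[0,t_0]$ we have $0\le U\le A$, and hence $\D U=-H(U)$. Lemma \ref{lem:comp}, applied in both directions, gives $U=V$ there. So $U(t_0)>0$, which means $t_0=T$. The solutions for different $T$ therefore fit together into a global one.

\noindent{\bf Step 3.} Monotonicity. For $\lambda>1$ put $u(t)=V(\lambda t)$. A change of variables in \eqref{eq:main} gives $u=A-\lambda^\alpha\,\I H(u)$. Therefore
$$
\D u=-\lambda^\alpha H(u)\le-H(u),\qquad u(0)=V(0).
$$
By Lemma \ref{lem:comp}, $V(\lambda t)\le V(t)$ for all $t\ge0$. This proves (ii). Part (iii) follows from Theorem \ref{thm:ineq}.
\hfill$\Box$

\begin{remark}
In fact $V$ is strictly decreasing. On $[0,T]$ the function $(\lambda^\alpha-1)H(u)$ in Step 3 has a positive minimum. Hence $u+\delta t^\alpha$ is still a subsolution there for small $\delta>0$, and Lemma \ref{lem:comp} gives $V(\lambda t)+\delta t^\alpha\le V(t)$.
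\end{remark}

From now on $V$ denotes this solution, and we write
$$
g(t)=h(V(t)),\qquad W(t)=V(t^{1/\alpha}).
$$
The function $g$ is continuous, positive and non-increasing, with $g(0)=h(A)$. By \eqref{eq:inv}, $\D V=-g$, so the Caputo derivative of $V$ is continuous on $[0,\infty)$.

\begin{theorem}\label{thm:reg}
For $0\le s\le t$,
\begin{equation}\label{eq:lip}
0\le V(s)-V(t)\le\frac{h(A)}{\Gamma(1+\alpha)}(t^\alpha-s^\alpha)\le\frac{h(A)}{\Gamma(1+\alpha)}(t-s)^\alpha .
\end{equation}
As $t\to0^+$,
\begin{equation}\label{eq:origin}
V(t)=A-\frac{h(A)}{\Gamma(1+\alpha)}\,t^\alpha+o(t^\alpha).
\end{equation}
In particular, the H\"older exponent $\alpha$ is optimal, $V'(0^+)=-\infty$, and $W'(0)=-h(A)/\Gamma(1+\alpha)$.
\end{theorem}

\noindent{\bf Proof.}
Substituting $s=tr$ in \eqref{eq:main} gives
$$
V(t)=A-\frac{t^\alpha m(t)}{\Gamma(1+\alpha)},\qquad
m(t):=\alpha\int_0^1(1-r)^{\alpha-1}g(tr)\dd r .
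$$
Like $g$, the function $m$ is continuous and non-increasing, and $m(0)=h(A)$. Continuity at $0$ gives \eqref{eq:origin}. Monotonicity gives
$$
t^\alpha m(t)-s^\alpha m(s)\le(t^\alpha-s^\alpha)m(s)\le(t^\alpha-s^\alpha)h(A),
$$
and \eqref{eq:lip} follows.
\hfill$\Box$

\begin{theorem}\label{thm:C1}
Suppose also that $h$ is locally H\"older continuous on $(0,\infty)$ with exponent $\beta>1-\alpha$. Then $V\in C^1(0,\infty)$, and for $t>0$
\begin{equation}\label{eq:der}
V'(t)=-\frac1{\Gamma(\alpha)}\Big[g(t)\,t^{\alpha-1}-(1-\alpha)\int_0^t(t-s)^{\alpha-2}\big(g(s)-g(t)\big)\dd s\Big].
\end{equation}
Moreover, $W\in C^1[0,\infty)$ and $W'\le0$.
\end{theorem}

The hypothesis holds with $\beta=1$ whenever $h\in C^1(0,\infty)$, so it includes the setting of \cite[Theorem 3.1]{SZ}. The proof is the classical truncation argument that leads to the Marchaud form of a fractional derivative \cite{SKM}. Truncating at $\theta t$ lets us treat $t=0$ and $t>0$ together.

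\medskip\noindent{\bf Proof.}
Fix $T>0$ and put $\Delta(t,r)=g(tr)-g(t)$. On $[0,T]$, the values of $V$ lie in the compact interval $[V(T),A]\subset(0,\infty)$. By \eqref{eq:lip} and $1-r^\alpha\le1-r$, there is a constant $C$ with
\begin{equation}\label{eq:Delta}
0\le\Delta(t,r)\le C(1-r)^\beta,\qquad 0\le t\le T,\quad 0\le r\le1 .
\end{equation}
For $0<\theta<1$ let $J_\theta(t)=\int_0^{\theta t}(t-s)^{\alpha-1}g(s)\dd s$. The singularity lies outside the range of integration, so Leibniz's rule gives $J_\theta'(t)=t^{\alpha-1}G_\theta(t)$ for $t>0$, where
\begin{align*}
G_\theta(t)&=\theta(1-\theta)^{\alpha-1}g(\theta t)-(1-\alpha)\int_0^\theta(1-r)^{\alpha-2}g(tr)\dd r\\
&=\big(1-(1-\theta)^\alpha\big)g(t)+\theta(1-\theta)^{\alpha-1}\Delta(t,\theta)
-(1-\alpha)\int_0^\theta(1-r)^{\alpha-2}\Delta(t,r)\dd r .
\end{align*}
Each $G_\theta$ is continuous on $[0,T]$. By \eqref{eq:Delta} and $\alpha+\beta>1$, as $\theta\to1$ these functions converge uniformly on $[0,T]$ to
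$$
G(t)=g(t)-(1-\alpha)\int_0^1(1-r)^{\alpha-2}\Delta(t,r)\dd r .
$$
Hence $G$ is continuous on $[0,T]$. Letting $\theta\to1$ in $J_\theta(t)=\int_0^ts^{\alpha-1}G_\theta(s)\dd s$, we obtain
$$
A-V(t)=\frac1{\Gamma(\alpha)}\int_0^ts^{\alpha-1}G(s)\dd s
=\frac1{\Gamma(1+\alpha)}\int_0^{t^\alpha}G(\sigma^{1/\alpha})\dd\sigma .
$$
Since $T$ is arbitrary, the first equality gives $V\in C^1(0,\infty)$ and \eqref{eq:der}, and the second gives $W\in C^1[0,\infty)$. Finally, $W'\le0$ because $V$ is non-increasing.
\hfill$\Box$

\begin{theorem}\label{thm:decay}
Let $c=A/\Gamma(1-\alpha)$. For every class-$\mathcal K$ function $h$,
\begin{equation}\label{eq:decay}
h(V(t))\sim c\,t^{-\alpha}\qquad\text{as }t\to\infty .
\end{equation}
Consequently, the following hold as $t\to\infty$.
\begin{enumerate}
\item[\rm(i)] If $h(x)\sim\kappa x^p$ as $x\to0^+$, with $\kappa,p>0$, then $V(t)\sim(c/\kappa)^{1/p}\,t^{-\alpha/p}$.
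\item[\rm(ii)] If $c_1x^{p_2}\le h(x)\le c_2x^{p_1}$ near $0$, with $c_1,c_2,p_1,p_2>0$, then
$$
(1+o(1))\,(c/c_2)^{1/p_1}\,t^{-\alpha/p_1}\le V(t)\le(1+o(1))\,(c/c_1)^{1/p_2}\,t^{-\alpha/p_2}.
$$
\end{enumerate}
\end{theorem}

\noindent{\bf Proof.}
Apply $\Ic$ to $\I g=A-V$ and substitute $s=tr$. Since $V$ is bounded and tends to $0$, dominated convergence gives
$$
t^{\alpha-1}\int_0^tg(s)\dd s=\frac1{\Gamma(1-\alpha)}\int_0^1(1-r)^{-\alpha}\big(A-V(tr)\big)\dd r\longrightarrow\frac c{1-\alpha}.
$$
We finish with the standard monotone density argument (see \cite[Section 1.7]{BGT}). For fixed $\lambda>0$ with $\lambda\ne1$, the last limit implies
$$
\frac{t^\alpha}{(\lambda-1)t}\int_t^{\lambda t}g(s)\dd s\longrightarrow c\,\frac{\lambda^{1-\alpha}-1}{(1-\alpha)(\lambda-1)} .
$$
As $g$ is non-increasing, the left side is at most $t^\alpha g(t)$ when $\lambda>1$, and at least $t^\alpha g(t)$ when $\lambda<1$. The right side tends to $c$ as $\lambda\to1$. This proves \eqref{eq:decay}. Since $V(t)\to0$, parts (i) and (ii) follow by putting $x=V(t)$ in their hypotheses.
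\hfill$\Box$

\begin{remark}
By \eqref{eq:decay}, the order $t^{-\alpha}$ in the bound that \eqref{eq:key} gives for $h(v(t))$ is optimal for every class-$\mathcal K$ function $h$. By \eqref{eq:origin}, the constant $1/\Gamma(1+\alpha)$ in \eqref{eq:key} cannot be increased.
\end{remark}

\end{document}
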